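\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Fbar}{\overline F}
\newcommand{\Gbar}{\overline G}
\newcommand{\todr}{\stackrel{\mathrm D}{\longrightarrow}}
\newcommand{\eqd}{\stackrel{\mathrm D}{=}}
\newcommand{\bE}{\mathbf E}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Limit Laws and Domains of Attraction\\ for a Test Statistic for Sufficient Follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Maller--Zhou statistic $Q_n$ is used to decide whether a survival study has run long enough to reveal a cured fraction. Under insufficient follow-up, $nQ_n$ is known to be asymptotically geometric if the censoring tail is regularly varying. We allow an arbitrary censoring distribution and, under a mild condition on the lifetime density, find all limit laws attainable with any centring and a regularly varying scale. They are the geometric laws and the laws of $E_1^{1+\theta}E_0^{-\theta}$, $0\le\theta\le1$, where $E_0,E_1$ are independent unit exponentials. We give necessary and sufficient conditions for each. For a positive continuous lifetime density and censoring in a max-domain of attraction, the restriction on the scale is not needed. Under sufficient follow-up we give a necessary and sufficient condition for root-$n$ asymptotic normality and identify the non-normal limits. The geometric limit is also shown to persist under a class of dependent censoring models.
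\end{abstract}

\noindent{\bf Keywords} Sufficient follow-up; cure model; domain of attraction; Tauberian theorem.

\section{Introduction}\label{intro}
A level stretch at the right end of a Kaplan--Meier curve may mean that part of the population is cured. It may also mean only that few subjects were observed for long. To separate these explanations, \citet{MZ94,MZ96} proposed a statistic $Q_n$, which reflects the level stretch about the last observed event and records the proportion of the sample with events in the reflected interval. Other procedures are due to \citet{Shen}, \citet{XEV} and \citet{YM}. The subject is surveyed by \citet{survey}.

The distribution theory of $Q_n$ is due to \citet{MRS21}, building on their study of the largest observed and largest uncensored lifetimes \citep{MRS22}; see also \citet{MR22}. Their main theorem assumes that the censoring tail is asymptotically linear at its endpoint. It states that $nQ_n$ is asymptotically geometric with parameter $1/4$ when follow-up is insufficient, and that $Q_n$ is asymptotically normal when follow-up is sufficient and the lifetime tail is also linear. The journal version \citep{MRS24} allows a regularly varying censoring tail of index $\gamma$, for which the geometric parameter is $2^{-\gamma-1}$. These are sufficient conditions. To our knowledge no converse has been given, nor any other limit law under insufficient follow-up.

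Here we make no assumption on the censoring tail. We show that regular variation is not necessary for the geometric limit, and give the condition that is. Convergence of the single probability $P(Q_n=0)$ to a positive number already forces this limit. For thin censoring tails we obtain a new one-parameter family of limits, and we prove that the two families exhaust the possibilities, in the sense stated in the abstract. The main step is to recover a function of two exponential variables from its distributions at different sample sizes. The same idea gives necessary and sufficient conditions under sufficient follow-up.

\section{The Test for Sufficient Follow-up}\label{setup}
\subsection{Notation and model}
We keep the notation of \citet{MRS21}. The data are $n$ iid pairs $T_i=T_i^*\wedge U_i$, $C_i={\bf 1}(T_i^*\le U_i)$. The lifetime $T_i^*$ has distribution function $F^*=pF$, where $F$ is proper and continuous and $1-p\in[0,1)$ is the cured proportion. The censoring time $U_i$ has a proper distribution $G$ on $(0,\infty)$, which may have atoms. Except in Section~\ref{dep}, $U_i$ is independent of $T_i^*$. Bars denote tail functions, and $\tau_F,\tau_G$ are the right endpoints of $F,G$.

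When $\tau_G<\infty$ we measure time backwards from $\tau_G$ and put
\[
K_u(z)=P(C_1=1,\,T_1\ge\tau_G-z),\qquad K_c(z)=P(C_1=0,\,T_1\ge\tau_G-z).
\]
So that the inverses below are finite, we continue both functions with slope 1 for $z>\tau_G$. This affects no result. Let
\[
V_u(s)=\inf\{z:K_u(z)\ge s\},\qquad V_c(s)=\inf\{z:K_c(z)\ge s\},\qquad s>0.
\]
Thus $V_u(s)\le z$ if and only if $s\le K_u(z)$, and likewise for $V_c$. Since $K_u$ is continuous, $K_u(V_u(s))=s$.

A positive sequence $c_n$ is regularly varying if $x\mapsto c_{\lfloor x\rfloor}$ is. A nondecreasing function $V$ is $\Pi$-varying if, for some positive function $a_V$,
\[
\big(V(xs)-V(s)\big)/a_V(s)\to\log x\quad\text{as }s\downarrow0,\qquad x>0.
\]
Throughout, $\bE=(E_0,E_1)$ is a pair of independent unit exponential variables.

\subsection{The statistic and its use}
Let $M(n)$ be the largest observation, $M_u(n)$ the largest uncensored one, and $\Delta_n=2M_u(n)-M(n)$. Then
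\[
Q_n=n^{-1}\#\{i:\ C_i=1,\ \Delta_n\le T_i<M_u(n)\},
\]
with $Q_n=0$ if every observation is censored. Large values of $Q_n$ are taken as evidence against the hypothesis of insufficient follow-up, $H_0:\tau_G<\tau_F$.

\section{Finite Sample Approximation to $Q_n$}\label{finite}
Conditionally on the two extremes, $nQ_n$ is binomial \citep[Lemma 4.1]{MRS21}. We use a Poisson counterpart of this fact. For real $s,n,x,y>0$ put
\[
D_s(x,y)=2V_u(ys)-V_c(xs),\qquad \Phi_n(x,y)=nK_u\big(D_{1/n}(x,y)\big).
\]
Let $\mathcal N$ be a unit rate Poisson process independent of $\bE$, and set
\begin{equation}\label{Rn}
R_n=\mathcal N\big((\Phi_n(\bE)-E_1)^+\big).
\end{equation}
The following lemma and the two theorems of Section~\ref{asy} are proved in the Supplement.

\begin{lemma}\label{pois}
Let $\tau_G<\infty$, $0<z\le\tau_G/2$ and $0<\eps\le P(C_1=0)$. The total variation distance between the laws of $nQ_n$ and $R_n$ is at most
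\[
K_u(2z)+e^{-nK_u(z)}+\eps+e^{-n\eps}.
\]
In particular it tends to $0$ if $K_u(z)>0$ for all $z>0$.
\end{lemma}

\section{Asymptotic Distributions of $Q_n$}\label{asy}
We start with $\tau_G\le\tau_F$. We assume that $\tau_G<\infty$, that $F^*(\tau_G)<1$, and that $F$ has a positive density $f$ on a left neighbourhood of $\tau_G$ satisfying
\begin{equation}\label{H}
zf(\tau_G-z)\asymp F(\tau_G)-F(\tau_G-z),\qquad z\downarrow0.
\end{equation}
Here $\asymp$ means that the ratio is bounded away from $0$ and $\infty$. We refer to these assumptions together as (H). Relation \eqref{H} holds if $f$ is bounded away from $0$ and $\infty$ near $\tau_G$, or if $f(\tau_G-z)$ is regularly varying with index greater than $-1$. Nothing is assumed about the tail of $G$. Define
\[
\ell(s)=s^{-1}K_u\big(2V_u(s)-V_c(s)\big).
\]

\begin{theorem}[Limit laws and their domains of attraction]\label{main}
Assume {\rm(H)}.

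\smallskip\noindent{\bf Case 1:} $nQ_n$ converges in distribution if and only if
\begin{equation}\label{ratio}
\lim_{z\downarrow0}\frac{K_u(z)}{K_u(2z)}=q\quad\text{for some }q>0,
\end{equation}
and also if and only if $P(Q_n=0)$ has a positive limit. Then $q<1$ and
\begin{equation}\label{geo}
P(nQ_n=k)\to q(1-q)^k,\qquad k=0,1,2,\ldots.
\end{equation}
If the ratio in \eqref{ratio} has lower limit $0$, then $nQ_n\to\infty$ in probability along a subsequence.

\smallskip\noindent{\bf Case 2:} Suppose that, as $s\downarrow0$, $\ell(s)$ is slowly varying and tends to $\infty$, and that for some $r\ge0$
\begin{equation}\label{rcond}
\frac{V_c(xs)-V_c(s)}{V_u(ys)-V_u(s)}\to r\,\frac{\log x}{\log y},\qquad x>0,\ y>1.
\end{equation}
Then $r\le1$ and
\begin{equation}\label{new}
\frac{nQ_n}{\ell(1/n)}\todr \frac{E_1^{1+\theta}}{E_0^{\theta}},\qquad \theta=\frac r{2-r}\in[0,1].
\end{equation}

\smallskip\noindent{\bf Converse:} Suppose that $(nQ_n-d_n)/c_n$ has a nondegenerate limit in distribution, for some $c_n>0$ and $d_n\in\mathbb R$. Suppose also that either {\rm(a)} $c_n$ is regularly varying, or {\rm(b)} $V_u$ and $V_c$ are $\Pi$-varying. Then either \eqref{ratio} holds or the hypotheses of Case 2 hold.
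\end{theorem}

\noindent{\bf Remarks.} In (i) and (ii) we suppose, as do \citet{MRS21}, that $f$ has a positive finite limit $f(\tau_G)$ at $\tau_G$. With $g(z)=P(U_1\ge\tau_G-z)$ we then have
\begin{equation}\label{Kg}
K_c(z)\sim\Fbar^*(\tau_G)g(z),\qquad K_u(z)\sim pf(\tau_G)\int_0^zg(t)\,\rmd t,\qquad z\downarrow0 .
\end{equation}

(i) If $g$ is regularly varying with index $\gamma\ge0$, then \eqref{ratio} holds with $q=2^{-\gamma-1}$. This recovers the known geometric limits. An atom of $G$ at $\tau_G$ gives $q=1/2$. Section~\ref{size} shows that \eqref{ratio} is strictly weaker than regular variation and that every $\theta\in[0,1]$ occurs.

(ii) Let $G$ lie in a max-domain of attraction. Either $g$ is regularly varying, or $G$ is in the Gumbel domain. In the latter case $g(z+t\alpha(z))/g(z)\to e^t$ for all $t$, where $\alpha(z)=\int_0^zg/g(z)$ satisfies $\alpha(z+t\alpha(z))\sim\alpha(z)$ \citep[Chapter 1]{Res}. By \eqref{Kg}, $K_c$ and $K_u$ obey the same relation as $g$, and inverting it gives (b). So for every such $G$, \emph{with no restriction on $c_n$ or $d_n$}, the only nondegenerate limit types are \eqref{geo} and \eqref{new}.

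(iii) The theorem also covers $\tau_F=\tau_G<\infty$ with $p<1$, a case of sufficient follow-up not included in Theorem 5.1 of \citet{MRS21}.

\medskip
Now let $\tau_F<\tau_G$. Put $\Delta=2\tau_F-\tau_G$ and
\[
\nu=p\int_{\Delta\vee0}^{\tau_F}\Gbar(t)\,\rmd F(t).
\]
Let $\xi$ be $N(0,\nu(1-\nu))$ and independent of $\bE$. When $\tau_G<\infty$, write $V_u^*(s)=V_u(s)-(\tau_G-\tau_F)$, which decreases to $0$ as $s\downarrow0$.

\begin{theorem}[Limit laws under sufficient follow-up]\label{suff}
Assume $0<p<1$ and $\tau_F<\tau_G\le\infty$.

\smallskip\noindent{\bf Case A:} If $2\tau_F<\tau_G$, then $\sqrt n(Q_n-\nu)\todr\xi$.

\smallskip\noindent{\bf Case B:} Let $\tau_G<2\tau_F$, let $F$ have a positive derivative at $\Delta$, and let $G$ be continuous there. Put $\mu=p\Gbar(\Delta)F'(\Delta)$, and let $c_n$ be regularly varying with index $-\rho<0$. Then $(Q_n-\nu)/c_n$ converges in distribution if and only if the limits
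\begin{equation}\label{three}
\sigma=\lim\frac1{c_n\sqrt n},\qquad b_u=\lim\frac{V_u^*(1/n)}{c_n},\qquad b_c=\lim\frac{V_c(1/n)}{c_n}
\end{equation}
exist and are finite. In that case
\begin{equation}\label{sufflim}
(Q_n-\nu)/c_n\todr\sigma\xi+\mu\big(2b_uE_1^\rho-b_cE_0^\rho\big).
\end{equation}
In particular, $\sqrt n(Q_n-\nu)$ has a normal limit if and only if
\begin{equation}\label{quad}
z^{-2}\,\Fbar(\tau_F-z)\to\infty\quad\text{and}\quad z^{-2}\,\Gbar(\tau_G-z)\to\infty,\qquad z\downarrow0,
\end{equation}
and the limit is then $\xi$.
\end{theorem}

\noindent{\bf Remarks.} (i) Linear tails satisfy \eqref{quad}. A linear lifetime tail combined with a triangular censoring density does not, and the limit is then a normal variable minus an independent Rayleigh variable.

(ii) In the preprint \citet{MRS21} the centring constants are $\nu/(1-p\Gbar(\tau_F))$. The divisor should be omitted. For $F=U[0,1]$, $G=U[0,4]$ and $p=0.8$ it would centre a proportion at $1.75$, whereas $\nu=0.7$. The value $p=1$ must also be excluded, since for continuous $G$ the largest observation is then uncensored with probability tending to 1.

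\section{Size of the $Q_n$ Test}\label{size}
The test of \citet{MRS21} rejects $H_0$ when $nQ_n\ge10$. In Case 1 its limiting size is $(1-q)^{10}$, which is $0.056$ for $q=1/4$ and $0.263$ for $q=1/8$. In Case 2 the size tends to 1, whatever fixed critical value is used. In the two examples below $F$ is exponential, so that $H_0$ and \eqref{Kg} hold, and $g$ is specified for small $z$.

\smallskip\noindent{\it Example 1.} Let $g(z)=z\big(1+\frac1{10}\sin(2\pi\log_2z)\big)$. This function is increasing, and $G$ lies in no max-domain of attraction. But $g(2z)=2g(z)$, so \eqref{geo} holds with $q=1/4$.

\smallskip\noindent{\it Example 2.} Let $g(z)=\exp\{-\gamma(\log(1/z))^\beta\}$, with $\gamma>0$ and $\beta>1$. We show that Case 2 applies with
\begin{equation}\label{rval}
r=0\ \ (\beta<2),\qquad r=e^{-1/(2\gamma)}\ \ (\beta=2),\qquad r=1\ \ (\beta>2).
\end{equation}
The function $\eta(z)=zg'(z)/g(z)=\gamma\beta(\log(1/z))^{\beta-1}$ is slowly varying and tends to $\infty$, and $\int_0^zg\sim zg(z)/\eta(z)$ by l'H\^opital's rule. Hence
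\begin{equation}\label{gam}
K_u\big(z+tz/\eta(z)\big)/K_u(z)\to e^t,\qquad t\in\mathbb R,
\end{equation}
and the same holds for $K_c$. On inverting, both $V=V_u$ and $V=V_c$ satisfy
\[
V(xs)-V(s)=(\log x+o(1))\,V(s)/\eta(V(s)).
\]
Write $L_u=-\log V_u(s)$ and $L_c=-\log V_c(s)$. The equation $K_c(V_c(s))=K_u(V_u(s))$ gives $\gamma L_c^\beta=\gamma L_u^\beta+L_u+O(\log L_u)$. Thus $L_c\sim L_u$ and $L_c-L_u\sim L_u^{2-\beta}/(\gamma\beta)$. It follows that $V_c(s)/V_u(s)\to r$ with $r$ as in \eqref{rval}, and that \eqref{rcond} holds.

Finally, $D(s)=2V_u(s)-V_c(s)$ satisfies $D(s)\sim(2-r)V_u(s)$ and $D(xs)-D(s)=(\log x+o(1))D(s)/\eta(D(s))$. By \eqref{gam}, $K_u(D(xs))/K_u(D(s))\to x$, so $\ell$ is slowly varying. It tends to $\infty$ by Lemma~\ref{reg}(v). The limit in \eqref{new} is therefore $E_1$ for $\beta<2$ and $E_1^2/E_0$ for $\beta>2$, while $\beta=2$ produces every $\theta\in(0,1)$.

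\section{Dependent Censoring}\label{dep}
Put $K=K_u+K_c$. Under (H), for small $z>0$, we have $K(z)>0$ and
\begin{equation}\label{haz}
K_u(z)=\int_0^z\lambda(t)K(t)\,\rmd t,\qquad z\lambda(z)\asymp\Lambda(z):=\int_0^z\lambda(t)\,\rmd t\in(0,\infty),
\end{equation}
where $\lambda(z)=pf(\tau_G-z)/\Fbar^*(\tau_G-z)$. The proof of Theorem~\ref{main} uses independence only through \eqref{haz}, which concerns the observable hazard of an event.

Suppose that the marginals satisfy (H) and are joined by a copula whose density $j$ is bounded away from $0$ and $\infty$. Then $K$ and the density of $K_u$ differ by bounded factors from their values under independence. So \eqref{haz} still holds, with a new $\lambda$, and so does Theorem~\ref{main}. If $j$ is also continuous on $[0,1]^2$, the density
\[
K_u'(z)=pf(\tau_G-z)\int_{1-g(z)}^1j\big(F^*(\tau_G-z),w\big)\,\rmd w
\]
is asymptotic to a positive constant times its value under independence. Condition \eqref{ratio} and the value of $q$ are then unaffected by the dependence. This covers all Frank copulas and the Ali--Mikhail--Haq copulas with parameter in $(-1,1)$. These two families were examined by simulation in \citet{MRS21}.

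\section{Discussion}\label{disc}
Under (H), the geometric calibration with parameter $1/4$ is asymptotically correct exactly when doubling a short final interval of follow-up asymptotically quadruples the probability of an observed event in it. When the ratio of these probabilities is unbounded, $nQ_n$ is not even tight under $H_0$. A large value of $nQ_n$ should therefore be interpreted with the censoring pattern in view.

Some questions remain. We have not excluded further limit laws when (a) and (b) both fail. In the setting of \eqref{Kg}, such a law would need both a scale that is not regularly varying and a censoring distribution outside every max-domain of attraction. We have also not treated $\tau_G=2\tau_F$ or $\tau_F=\tau_G=\infty$.

\appendix
\section{Supplement: Proofs}
The letter $C$ denotes a positive constant that may change from line to line.

\subsection{Proof of Lemma \ref{pois}}
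Generate the sample from iid uniform variables $\omega_i$ on $(0,1)$ by
\begin{equation}\label{unif}
(T_i,C_i)=\begin{cases}(\tau_G-V_u(\omega_i),\,1),&\omega_i\le P(C_1=1),\\ (\tau_G-V_c(1-\omega_i),\,0),&\text{otherwise.}\end{cases}
\end{equation}
The total variation distance between the Binomial$(n,\pi)$ and Poisson$(n\pi)$ laws is at most $\pi$ \citep{BH}. Let $(\Gamma_j)$ and $(\Gamma_j')$ be the arrival times of independent unit rate Poisson processes. Outside an event of probability at most $K_u(2z)+\eps$, we can therefore make the $\omega_i$ coincide with the points $\Gamma_j/n$ on $(0,K_u(2z)]$ and with the points $1-\Gamma_j'/n$ on $[1-\eps,1)$.

Outside a further event of probability at most $e^{-nK_u(z)}+e^{-n\eps}$, we have $\Gamma_1\le nK_u(z)$ and $\Gamma_1'\le n\eps$. Then $D_{1/n}(\Gamma'_1,\Gamma_1)\le2z$, and $nQ_n$ counts the $j\ge2$ with $V_u(\Gamma_j/n)\le D_{1/n}(\Gamma_1',\Gamma_1)$, that is, with $\Gamma_j\le\Phi_n(\Gamma'_1,\Gamma_1)$. (Both counts vanish if the largest observation is uncensored.) This count has the law of $R_n$.\qed

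\subsection{Four lemmas}
In Lemmas \ref{reg}--\ref{growth} we assume \eqref{haz}. Then $K_u$ is strictly increasing on a right neighbourhood of $0$. Put $a(s)=V_u(s)-V_u(s/2)$.

\begin{lemma}\label{reg}
\begin{enumerate}
\item[(i)] $\limsup_{z\downarrow0}K_u(z)/K_u(2z)<1$.
\item[(ii)] For each $\eps>0$, $V_c(s)\le V_u(\eps s)$ for small $s$. Both functions tend to $0$ as $s\downarrow0$.
\item[(iii)] $V_u(ys)-V_u(s)\le C(y-1)a(s)$ for $1\le y\le2$ and small $s$. Hence $V_u(ys)-V_u(s)=O(a(s))$ for every $y>1$.
\item[(iv)] $V_c(s)\ge V_u(s\delta^C)-\delta$ for all small $s,\delta>0$.
\item[(v)] If $V_u$ is $\Pi$-varying, then $\Phi_n(x,y)\to\infty$ for all $x,y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{haz} there are $0<\kappa\le\kappa'$ with $(z'/z)^\kappa\le\Lambda(z')/\Lambda(z)\le(z'/z)^{\kappa'}$ for small $z<z'$. In particular $\lambda(z')\asymp\lambda(z)$ when $z'\asymp z$. The ratio $K_u/\Lambda$ is a running average of the nondecreasing function $K$, so it is nondecreasing. Thus $K_u(z')/K_u(z)\ge(z'/z)^\kappa$. This gives (i), and also $V_u(2s)\asymp V_u(s)$.

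Since $K_u\le\Lambda K$, we have $K_u=o(K_c)$, which gives (ii).

For (iii), put $z=V_u(s)$. Integrating $\lambda K$ over $[z,V_u(ys)]$ and over $[V_u(s/2),z]$ gives
\[
(y-1)s\ge C^{-1}\lambda(z)K(z)\big(V_u(ys)-V_u(s)\big),\qquad s/2\le C\lambda(z)K(z)a(s).
\]
The first assertion follows. It implies $a(2s)\le Ca(s)$, and hence the second.

For (iv), note that $\lambda(z)\ge z^{\kappa'}$ for small $z$, and $K(z)\ge s$ for $z\ge V_c(s)$. So $K_u(V_c(s)+\delta)\ge s\int_0^\delta z^{\kappa'}\rmd z\ge s\delta^{\kappa'+2}$.

For (v), fix $\eps>0$. By (ii) and $\Pi$-variation, $D_s(x,y)\ge2V_u(ys)-V_u(\eps s)\ge V_u(y^2s/(2\eps))$ for small $s$. So $\liminf\Phi_n(x,y)\ge y^2/(2\eps)$.
\end{proof}

Call a function of $(x,y)\in(0,\infty)^2$ \emph{monotone} if it is nonincreasing in $x$ and nondecreasing in $y$. Both $D_s$ and $\Phi_n$ are monotone.

\begin{lemma}\label{doub}
If $\liminf_nP(R_n\le k)>0$ for some $k$, then $K_u(2z)=O(K_u(z))$ as $z\downarrow0$.
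\end{lemma}

\begin{proof}
Choose $X>1$ so that $P(\bE\notin[1/X,X]^2)$ is less than half of the lower limit. When $\bE$ is in this square, the Poisson mean in \eqref{Rn} is at least $\Phi_n(X,1/X)-X$. Hence $\Phi_n(X,1/X)<X'$ for some $X'>1$ and all large integers $n$, so that
\[
2V_u(1/(Xn))<V_u(X'/n)+V_c(X/n).
\]
Take $n=\lfloor1/(Xs)\rfloor$ and $L=2XX'$. By Lemma~\ref{reg}(ii), $2V_u(s)\le V_u(Ls)+V_u(s/L^2)$ for small $s$. So $v_j=V_u(L^{-j})$ satisfies $v_{j-1}-v_j\ge v_j-v_{j+2}$ for large $j$. Summing over $j\ge i$ gives $v_{i-1}\ge v_i+v_{i+1}\ge2v_{i+1}$. For $v_{i+2}<z\le v_{i+1}$ it follows that $K_u(2z)\le K_u(v_{i-1})\le L^3K_u(z)$.
\end{proof}

\begin{lemma}\label{growth}
For every $\eps\in(0,1)$, $\liminf_nP(R_n>n^\eps)=0$.
\end{lemma}

\begin{proof}
Otherwise, restricting $\bE$ to a large square as above, we find $X>1$ with $\Phi_n(1/X,X)\ge n^\eps/2$ for all large integers $n$. That is,
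\[
2V_u(X/n)\ge V_u(n^{\eps-1}/2)+V_c(1/(Xn)).
\]
Put $v(t)=V_u(e^{-t})$ and $\alpha=1-\eps/2$, and fix $\beta\in(1,1/\alpha)$. Take $n=\lceil Xe^t\rceil$, and apply Lemma~\ref{reg}(iv) with $\delta=e^{-\eta t}$ and $\eta>0$ small. For large $t$ we obtain
\[
2v(t)\ge v(\alpha t)\qquad\text{and}\qquad v(\alpha t)-v(t)\le v(t)-v(\beta t)+e^{-\eta t}.
\]
Iterating the first inequality gives $v(t)\ge t^{-C}$ for large $t$. Integrate the second against $\rmd w/w$ over $[t,\infty)$. As $v$ decreases to $0$,
\[
v(t)\log\frac1\alpha\le\int_{\alpha t}^tv(w)\frac{\rmd w}w\le\int_t^{\beta t}v(w)\frac{\rmd w}w+Ce^{-\eta t}\le v(t)\log\beta+Ce^{-\eta t}.
\]
Since $\beta<1/\alpha$, this gives $v(t)=O(e^{-\eta t})$, a contradiction.
\end{proof}

\begin{lemma}\label{uniq}
If $\Psi$ and $\Psi'$ are real monotone functions with $\Psi(m\bE)\eqd\Psi'(m\bE)$ for every $m>0$, then $\Psi=\Psi'$ almost everywhere.
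\end{lemma}

\begin{proof}
Fix $w$. By monotonicity, $\{y\in(0,t):\Psi(t-y,y)\le w\}$ is empty or an interval with left endpoint $0$. If $L_w(t)$ is its length, then
\[
P(\Psi(m\bE)\le w)=m^{-2}\int_0^\infty e^{-t/m}L_w(t)\,\rmd t .
\]
By uniqueness of Laplace transforms these probabilities determine $L_w$ almost everywhere, and hence determine $\{\Psi\le w\}$ up to a null set. Let $w$ run through the rationals.
\end{proof}

We shall use the following standard facts. A monotone function is continuous almost everywhere. By Helly's theorem, any sequence of monotone functions has a subsequence converging at the continuity points of a monotone limit, possibly with infinite values. Convergence at such a point persists when the argument is perturbed by $o(1)$.

\subsection{Proof of Theorem \ref{main}, Cases 1 and 2}
By Lemma~\ref{pois} we may replace $nQ_n$ by $R_n$ throughout the proof of the theorem. By the law of large numbers for $\mathcal N$, if $c_n\to\infty$ then, along any subsequence,
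\begin{equation}\label{noise}
R_n/c_n\todr W\quad\text{if and only if}\quad\Phi_n(\bE)/c_n\todr W.
\end{equation}

\noindent{\it Case 1.} The last assertion follows from Lemma~\ref{doub} and a diagonal argument.

Suppose that $K_u(2z)\le CK_u(z)$ for small $z$. Then $V_u(s/C)\le V_u(s)/2$, so $V_c(xs)=o(V_u(ys))$ by Lemma~\ref{reg}(ii). Also, for $0<\eps<1$, monotonicity of $K$ and comparability of the values of $\lambda$ on $[z,3z]$ give
\[
K_u(2z)-K_u((2-\eps)z)\le C\eps\big(K_u(3z)-K_u(2z)\big)\le C\eps K_u(z).
\]
Hence $\Phi_n(x,y)-n\phi(y/n)\to0$, where $\phi(s)=K_u(2V_u(s))\ge s$. By bounded convergence,
\begin{equation}\label{lap}
P(R_n=0)=n\int_0^\infty e^{-n\phi(s)}\rmd s+o(1)=n\int_0^\infty e^{-nt}\,\rmd\chi(t)+o(1).
\end{equation}
Here $\chi(t)$ is the length of $\{s:\phi(s)\le t\}$, so $\chi(K_u(2z))=K_u(z)$ for small $z$.

If \eqref{ratio} holds, the above applies and $\phi(s)\sim s/q$. So $R_n\todr\mathcal N((1/q-1)E_1)$, which is \eqref{geo}, and $q<1$ by Lemma~\ref{reg}(i).

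If $R_n$ converges in distribution, the Poisson means in \eqref{Rn} are tight, so $P(R_n=0)$ has a positive limit.

Finally, let $P(R_n=0)\to q>0$. Then \eqref{lap} holds, by Lemma~\ref{doub}. Karamata's Tauberian theorem \citep[Section 1.7]{BGT} states that $x\int_0^\infty e^{-xt}\rmd\chi(t)\to q$ as $x\to\infty$ if and only if $\chi(t)\sim qt$ as $t\downarrow0$. Integer $x$ suffice, because the transform is monotone. This gives \eqref{ratio}.

\medskip\noindent{\it Case 2.} Take $x=y=2$ in \eqref{rcond} and sum over the points $2^{-j}s$. This gives $V_c(s)/V_u(s)\to r$, so $r\le1$ by Lemma~\ref{reg}(ii).

Fix $x,y>0$ and put $w=y^{1+\theta}x^{-\theta}$, so that $(2-r)\log w=2\log y-r\log x$. For positive $w'\notin\{y,w\}$, applying \eqref{rcond} at the point $(y\wedge w')s$ gives
\[
\frac{D_s(w',w')-D_s(x,y)}{V_u(w's)-V_u(ys)}\to2-r\,\frac{\log(w'/x)}{\log(w'/y)}=(2-r)\frac{\log(w'/w)}{\log(w'/y)}.
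\]
So $D_s(w',w')-D_s(x,y)$ has the sign of $w'-w$ for small $s$. Moreover $K_u(D_s(w',w'))=w's\,\ell(w's)\sim w's\,\ell(s)$. Letting $w'$ approach $w$ from both sides gives $\Phi_n(x,y)/\ell(1/n)\to w$. Now \eqref{new} follows from \eqref{noise}.\qed

\subsection{Proof of Theorem \ref{main}, Converse}
Let $(R_n-d_n)/c_n\todr W$, with $W$ nondegenerate, and put $h_n=d_n/c_n$. We shall often use the identity
\begin{equation}\label{scale}
\Phi_{n'}(x,y)=m^{-1}\Phi_n(mx,my),\qquad m=n/n'.
\end{equation}

\noindent{\it Step 1: bounded scales.} Suppose $c_n$ is bounded along a subsequence. The largest atom of a Poisson law tends to $0$ as its mean grows, so the Poisson means in \eqref{Rn} are tight along this subsequence. Along a further one, $c_n\to c$, $d_n\to d$, and $R_n\todr R\eqd cW+d$ with $R$ mixed Poisson. If $c=0$, then $P(R_n=d)\to1$ and $W$ would be degenerate. So $c>0$ and $R$ is nondegenerate, with support $\{0,1,2,\ldots\}$. The support of $W$ therefore determines $c$ and $d$.

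Under (a), $c_{n+1}/c_n\to1$, so the limit points of $c_n$ form an interval. Hence either $c_n\to\infty$, or $c_n\to c$. In the latter case $R_n\todr R$ and \eqref{ratio} holds. Under (b), Lemma~\ref{reg}(v) excludes tightness along any subsequence, so $c_n\to\infty$. From now on we assume $c_n\to\infty$.

\medskip\noindent{\it Step 2: growth of the constants.} Choose $w<w'$ with $P(W<w)>0$ and $P(W>w')>0$. As $R_n\ge0$, we have $h_n>-w$ for large $n$. Hence $\liminf P(R_n>(w'-w)c_n)>0$. By Lemma~\ref{growth}, if $c_n$ is regularly varying then its index is $0$.

Suppose $h_n\to\infty$. Then $R_n/d_n\to1$ in probability. By \eqref{noise} and monotonicity, $\Phi_n/d_n\to1$ locally uniformly. By \eqref{scale}, $d_n$ is then regularly varying with index $1$, contrary to Lemma~\ref{growth}. So $h_n$ has a finite limit point, and $W$ is bounded below. Adding a multiple of $c_n$ to $d_n$, we assume that the support of $W$ has left endpoint $0$.

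\medskip\noindent{\it Step 3: {\rm(b)} implies {\rm(a)}.} Assume (b), with auxiliary functions $a_u$ and $a_c$. Work along a subsequence on which $h_n\to h<\infty$, so that $\Phi_n(\bE)/c_n\todr W+h$. Since $\Phi_n(\bE)/n\to0$, we have $b_n:=c_n/n\to0$. With probability tending to 1, $D_{1/n}(\bE)=V_u(b_n\Phi_n(\bE)/c_n)$. So $\Pi$-variation at $b_n$ gives
\[
X_n:=\frac{D_{1/n}(\bE)-V_u(b_n)}{a_u(b_n)}\todr\log(W+h)\quad\text{in }[-\infty,\infty).
\]
On the other hand, $\Pi$-variation at $1/n$ gives
\[
X_n=\alpha_n(\log E_1+o(1))-\beta_n(\log E_0+o(1))+\gamma_n,
\]
where $\alpha_n=2a_u(1/n)/a_u(b_n)$, $\beta_n=a_c(1/n)/a_u(b_n)$, and $\gamma_n$ is nonrandom. These three sequences are bounded. Otherwise, dividing by $\alpha_n+\beta_n+|\gamma_n|$ would show that $|X_n|\to\infty$ almost surely along a subsequence.

Thus $W+h\eqd e^\gamma E_1^\alpha E_0^{-\beta}$ for each limit point $(\alpha,\beta,\gamma)$, and $(\alpha,\beta)\ne(0,0)$. Comparing left endpoints gives $h=0$. The moment of $W$ of order $t$ is finite exactly when $-1/\alpha<t<1/\beta$. So the law of $W$ determines $\alpha$ and $\beta$, and then $\gamma$.

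The only possible limit points of $h_n$ are now $0$ and $\infty$. An additional observation changes $nQ_n$ only if it is a strict new maximum, or is uncensored and at least $\Delta_n$. Both events have probability tending to $0$. By convergence of types, $h_{n+1}=(1+o(1))h_n+o(1)$, so $h_n$ cannot have both limit points. By Step 2, $h_n\to0$.

It follows that $(\alpha_n,\beta_n,\gamma_n)$ converges along the full sequence, and that $\Phi_n(x,y)/c_n\to e^\gamma y^\alpha x^{-\beta}$ locally uniformly. By \eqref{scale}, $c_n$ is regularly varying. In view of Step 2, we assume from now on that $c_n$ is slowly varying.

\medskip\noindent{\it Step 4: removing the centring.} Consider a subsequence along which $h_n\to h<\infty$ and $\Phi_n/c_n$ has a Helly limit $\Psi$. Then $\Psi(\bE)\eqd W+h$, so $\Psi$ is finite. Let $n'$ be integers with $n/n'\to m\in(0,\infty)$. By \eqref{scale} and slow variation, $\Phi_{n'}(\bE)/c_{n'}\to m^{-1}\Psi(m\bE)$ almost surely. So $h_{n'}$ has a finite limit $h'$, and
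\begin{equation}\label{fam}
m^{-1}\Psi(m\bE)\eqd W+h'.
\end{equation}
The laws of $\bE$ and $m\bE$ have the same null sets. Comparing left endpoints therefore gives $h'=h/m$.

Fix $L>\liminf|h_n|$ and $0<\eps<L/2$. By the preceding paragraph and a subsequence argument, there is $n_0$ such that
\[
n'\ge n_0,\quad 2\le n/n'\le4,\quad|h_n|\le L\qquad\Longrightarrow\qquad|h_{n'}|\le\tfrac12|h_n|+\eps\le L.
\]
Given $n'\ge n_0$, take an arbitrarily large $n$ with $|h_n|\le L$, and $j$ with $2\le n/(2^jn')\le4$. Applying the implication along $n,\,2^jn',\,2^{j-1}n',\ldots,n'$ gives $|h_{n'}|\le2^{-j}L+2\eps$. Hence $h_n\to0$.

\medskip\noindent{\it Step 5: a homogeneous limit.} By \eqref{fam}, every Helly limit $\Psi$ of $\Phi_n/c_n$ satisfies $\Psi(m\bE)\eqd mW$ for all $m>0$. So does $t^{-1}\Psi(t\,\cdot)$, for each $t>0$. By Lemma~\ref{uniq}, all these functions agree almost everywhere. The version $\Psi(x-,y+)$ depends only on the almost everywhere class, so it is exactly homogeneous of degree 1. Write it as $y\psi(x/y)$, where $\psi$ is finite, nonnegative, nonincreasing and not identically zero.

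Let $\mathcal C$ be the set of continuity points of $\psi$, and put $b(s)=s\,c_{\lfloor1/s\rfloor}$, which tends to $0$. We have shown that, as $s\downarrow0$,
\begin{equation}\label{hom}
\Psi_s(x,y):=K_u(D_s(x,y))/b(s)\to y\psi(x/y),\qquad x/y\in\mathcal C.
\end{equation}
Consequently, when $x/y$ and $x'/y'$ lie in $\mathcal C$,
\begin{equation}\label{order}
y\psi(x/y)<y'\psi(x'/y')\quad\Longrightarrow\quad D_s(x,y)<D_s(x',y')\ \text{ for small }s.
\end{equation}
It remains to prove \eqref{rcond}, and that $\psi$ is positive and continuous at $1$. For then $\ell(s)\sim\psi(1)c_{\lfloor1/s\rfloor}$ is slowly varying and tends to $\infty$.

Suppose first that $\psi$ is constant. Then \eqref{order} gives $|V_c(xs)-V_c(s)|<2(V_u(y_2s)-V_u(y_1s))$ for small $s$, whenever $y_1<y_2$. Split $[1,y]$ into $k$ intervals and add these inequalities. The ratio in \eqref{rcond} is then eventually at most $2/k$ in absolute value. So \eqref{rcond} holds with $r=0$, and the proof is complete in this case. From now on $\psi$ is not constant.

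\medskip\noindent{\it Step 6: compactness.} Fix $x<x'$ and $y>0$. Decrease $x$ so that $x/y\in\mathcal C$, and choose $y'>y$ so large that \eqref{order} applies. With Lemma~\ref{reg}(iii) this gives
\begin{equation}\label{up}
V_c(x's)-V_c(xs)=O(a(ys)).
\end{equation}
Next choose $\zeta<\zeta'$ in $\mathcal C$ with $\psi(\zeta)>\psi(\zeta')$, and $y_0>1$ with $\zeta'/y_0\in\mathcal C$ and $y_0\psi(\zeta'/y_0)<\psi(\zeta)$. By \eqref{order},
\[
2\big(V_u(y_0s)-V_u(s)\big)<V_c(\zeta's)-V_c(\zeta s)\quad\text{for small }s.
\]
Add these inequalities at the points $sy_0^{-j}$, $1\le j\le k$, where $y_0^k\ge2$. This gives
\begin{equation}\label{low}
2a(s)\le k\big(V_c(\zeta's)-V_c(\zeta y_0^{-k}s)\big).
\end{equation}
By \eqref{up} and \eqref{low}, $a(s)=O(a(ys))$ for every $y>0$. Hence $a(ys)\asymp a(s)$ for every $y>0$.

Define the nondecreasing functions
\begin{gather*}
A_s(y)=\frac{2(V_u(ys)-V_u(s))}{a(s)},\qquad B_s(x)=\frac{V_c(xs)-V_c(s)}{a(s)},\\
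Y_s(w)=\frac{V_u(wb(s))-D_s(1,1)}{a(s)}.
\end{gather*}
For fixed $x,y$ we have $0<D_s(x,y)\to0$, by Lemma~\ref{reg}(ii). So for small $s$,
\begin{equation}\label{ident}
Y_s(\Psi_s(x,y))=A_s(y)-B_s(x).
\end{equation}
The preceding estimates show that $A_s$ and $B_s$ are locally bounded as $s\downarrow0$. So is $Y_s$, by \eqref{ident}, because the limit in \eqref{hom} takes arbitrarily small and arbitrarily large positive values. Lemma~\ref{reg}(iii) gives
\[
Y_s(yw)-Y_s(w)\le C(y-1)\big(Y_s(w)-Y_s(w/2)\big),\qquad 1\le y\le2,
\]
and likewise for $A_s$. These two families are therefore locally equi-Lipschitz.

Every sequence $s\downarrow0$ thus has a subsequence along which $A_s\to A$ and $Y_s\to Y$ locally uniformly, and $B_s\to B$ pointwise. The limits satisfy
\begin{equation}\label{fe}
Y(y\psi(\zeta))=A(y)-B(\zeta y),\qquad y>0,\ \zeta\in\mathcal C,\ \psi(\zeta)>0.
\end{equation}
In particular $B$ is continuous. Since $a(2s)\asymp a(s)$ and $V_c(2s)-V_c(s)=O(a(s))$, both $|A(y)|$ and $|B(y)|$ are at most $C(y^C+y^{-C})$. By \eqref{fe}, so is $|Y(y)|$.

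None of the three limits is constant. Indeed $A(1)-A(1/2)=2$, and $B$ is nonconstant by \eqref{low}. If $Y$ were constant, \eqref{fe} for two values of $\zeta$ would make the nondecreasing function $B$ multiplicatively periodic, and hence constant.

\medskip\noindent{\it Step 7: solving the equation.} Equation \eqref{fe} describes a function that is both homogeneous and additively separable. That smooth functions of this kind are built from powers or logarithms is a classical result of Bergson \citep{Burk}. We reduce to the smooth case and argue directly.

Let $\tilde A,\tilde B,\tilde Y$ be the convolutions of $A(e^v),B(e^v),Y(e^v)$ with the standard normal density. They are smooth and have strictly positive derivatives. Put $\varphi(t)=\log\psi(e^t)$ on the interior $J$ of $\{t:\psi(e^t)>0\}$. At continuity points $t$ of $\varphi$,
\[
\tilde Y(v+\varphi(t))=\tilde A(v)-\tilde B(v+t),\qquad v\in\mathbb R.
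\]
As $\tilde Y'>0$, this shows that $\varphi$ has no jumps, and then that it is smooth on $J$. Differentiating in $t$ gives
\[
\tilde B'(v+t)=-\varphi'(t)\,\tilde Y'(v+\varphi(t)).
\]
So $\varphi'<0$, and $(\log\tilde Y')'(v)=(\log\tilde B')'(v+t-\varphi(t))$ for all $v\in\mathbb R$ and $t\in J$. The values $t-\varphi(t)$ fill an open interval. Hence both logarithmic derivatives are locally constant, and so equal one constant $\rho$. For some $c,\theta>0$ we obtain
\begin{gather*}
\tilde Y'(v)=ce^{\rho v},\qquad\tilde B'(v)=c\theta e^{\rho v},\qquad \tilde A'(v)=c\big(e^{\rho\varphi(t)}+\theta e^{\rho t}\big)e^{\rho v},\\
-\varphi'(t)=\theta e^{\rho(t-\varphi(t))}.
\end{gather*}
By the last equation, $\rho$ and $\theta$ are determined by $\psi$. They do not depend on the subsequence.

Gaussian convolution is injective on continuous functions of at most exponential growth. So $A,B,Y$ are increasing affine functions of $(y^\rho-1)/\rho$, read as $\log y$ if $\rho=0$. Consequently $a(2s)/a(s)=A_s(2)/2\to2^\rho$ as $s\downarrow0$, without passing to a subsequence.

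Since $a(s)\to0$, we have $\rho\ge0$. Suppose $\rho>0$. From $V_u(s)=\sum_{j\ge0}a(2^{-j}s)$ we get $V_u(2s)/V_u(s)\to2^\rho$. Then $2V_u(s)\le V_u(Cs)$ for small $s$, and $\limsup\Phi_n(x,y)\le Cy$. This contradicts \eqref{hom}, because $c_n\to\infty$. Therefore $\rho=0$, and
\[
A(y)=c(1+\theta)\log y,\qquad B(x)=c\theta\log x,\qquad Y(w)=c\log w+\text{const}.
\]
The ratio in \eqref{rcond} is $2B_s(x)/A_s(y)$, so \eqref{rcond} holds with $r=2\theta/(1+\theta)$. Finally, $Y$ is an increasing bijection onto $\mathbb R$. So \eqref{ident} shows that, along the subsequence, $\Psi_s(x,y)\to Cy^{1+\theta}x^{-\theta}$ for all $x,y>0$. Hence $\psi(\zeta)=C\zeta^{-\theta}$, which is positive and continuous.\qed

\subsection{Proof of Theorem \ref{suff}}
Since $p<1$, we have $M(n)\to\tau_G$ and $M_u(n)\to\tau_F$ almost surely, so $\Delta_n\to\Delta$. In Case A, eventually $\Delta_n<0$ and $nQ_n=\sum_{i\le n}C_i-1$, and the central limit theorem applies.

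For Case B, use the construction \eqref{unif}. Let $\mathbb F_n$ be the empirical distribution function of the $\omega_i$, and let $\omega_{(1)},\omega_{(n)}$ be their extremes. The function $\nu(t)=P(C_1=1,T_1\ge t)$ satisfies $\nu(\Delta)=\nu$ and $\nu'(\Delta)=-\mu$. With probability tending to 1,
\[
Q_n=\mathbb F_n(\nu(\Delta-S_n))-1/n,\qquad S_n:=2V_u^*(\omega_{(1)})-V_c(1-\omega_{(n)}).
\]
Put $\xi_n=\sqrt n(\mathbb F_n(\nu)-\nu)$. Asymptotic equicontinuity of the uniform empirical process gives
\[
Q_n-\nu=n^{-1/2}(\xi_n+o_P(1))+\mu S_n(1+o_P(1)).
\]
By Scheff\'e's lemma, $(n(1-\omega_{(n)}),n\omega_{(1)})\to\bE$ in total variation. Given this pair, the other $\omega_i$ are iid uniform between the extremes, so the conditional law of $\xi_n$ converges in probability to that of $\xi$. In particular, the conditional probability that $|\xi_n|>1$ and $\xi_nS_n\ge0$ is asymptotically bounded away from $0$.

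It follows that $(Q_n-\nu)/c_n$ is tight if and only if $\sigma_n=1/(c_n\sqrt n)$ is bounded and $S_n/c_n$ is tight. In that case it has, along any subsequence, the same limits in distribution as
\[
\sigma_n\xi+\mu\Theta_n(\bE),\qquad\Theta_n(x,y)=\big(2V_u^*(y/n)-V_c(x/n)\big)/c_n.
\]
If the limits \eqref{three} exist, monotonicity and regular variation give $\Theta_n(x,y)\to2b_uy^\rho-b_cx^\rho$. This proves \eqref{sufflim}.

Conversely, let $(Q_n-\nu)/c_n\todr W$. Then $\sigma_n$ is bounded and, by tightness and monotonicity, $\Theta_n$ is locally bounded. Take a subsequence along which $\sigma_n\to\sigma$ and $\Theta_n(x,y)\to\Theta(x,y)=A(y)-B(x)$ almost everywhere, with $A,B$ nondecreasing and right continuous. For $n'=\lfloor n/m\rfloor$ we have $\sigma_{n'}\to\sigma m^{1/2-\rho}$. As this is bounded in $m>0$, either $\sigma=0$ or $\rho=1/2$. In both cases
\[
W\eqd\sigma\xi+\mu m^{-\rho}\Theta(m\bE),\qquad m>0.
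\]
Dividing characteristic functions gives $\Theta(m\bE)\eqd m^\rho\Theta(\bE)$. By Lemma~\ref{uniq}, $\Theta$ is homogeneous of degree $\rho$. So $A(my)-A(m)=m^\rho(A(y)-A(1))$. Interchanging $m$ and $y$ shows that $A(y)-A(1)$ is a multiple of $y^\rho-1$, and the same holds for $B$. By homogeneity, $\Theta(x,y)=2b_uy^\rho-b_cx^\rho$ for some $b_u,b_c\ge0$.

The law of $W$ determines $(\sigma,b_u,b_c)$. If $\rho\ne1/2$, then $\sigma=0$ and Lemma~\ref{uniq} applies. If $\rho=1/2$, note that $E_1^{1/2}$ has fourth cumulant $3\pi/2-3\pi^2/8-1>0$. The mean and fourth cumulant of $W$ therefore determine $2b_u-b_c$ and $(2b_u)^4+b_c^4$, and hence $b_u$ and $b_c$. The variance then determines $\sigma$.

So $\sigma_n$ and $\Theta_n$ converge along the full sequence. In particular $(V_c(2/n)-V_c(1/n))/c_n\to b_c(2^\rho-1)$. Sum over the sample sizes $2^jn$, $j\ge1$, using $V_c(0+)=0$ and $\sum_{j\ge1}c_{2^jn}\sim c_n/(2^\rho-1)$. This gives $V_c(1/n)/c_n\to b_c$. The same argument applies to $V_u^*$, and \eqref{three} follows.

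Finally, take $c_n=n^{-1/2}$. By the fourth cumulant, the limit in \eqref{sufflim} is normal exactly when $b_u=b_c=0$, that is, when $V_u^*(s)$ and $V_c(s)$ are both $o(\sqrt s)$. For small $z$ we have $\nu(\tau_F-z)\asymp\Fbar(\tau_F-z)$ and $K_c(z)=(1-p)P(U_1\ge\tau_G-z)$. On inverting, this condition is \eqref{quad}.\qed

\end{document}
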